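# Resolution as a threshold rule: a short proof of the generalization-identification tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that cannot resolve similarities beyond a fixed distance must trade generalization against identification. Nurisso et al. quantified this tradeoff with exact formulas, obtained by integrating over distance distributions and, for $n$ items, by comparing generating functions. We prove the same formulas using only independence and symmetry. With two items, the model answers correctly when exactly one item is within its resolution, and tosses a fair coin otherwise. With $n$ items, it is as accurate as the rule that picks the first item within resolution, and each term of the formula is the probability that this rule succeeds at one position. The argument needs no absolute continuity. With ties broken at random, the formulas hold on every separable metric probability space.

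## 1 Introduction

**Background.** Perceived similarity decays with distance in psychological space [1], and Frankland et al. [2] argued that the representations responsible for this also limit how many items can be processed at once. Nurisso et al. [3] made the tension exact for similarity functions with a sharp cutoff. Their main theorem gives the accuracies of a two-item similarity test and a two-item identification test. Two further theorems add noise and allow $n$ items.

Their proofs push the stimulus distribution forward along the distance to the probe. For the similarity test, they then use a density to evaluate iterated integrals over ordered distances. With $n$ items this leaves an inverse moment of a binomial variable, a classical quantity [4, 5], which they convert to its final form by a generating-function lemma.

The ideas we use instead come from threshold rules in optimal stopping. In Cover's number-guessing game [6, 7], a threshold wins when it separates two numbers and performs at chance otherwise. For longer lists, Gilbert and Mosteller [8] studied rules that accept the first observation passing a threshold. Decomposing a win by the stopping position is standard in that subject. So is the symmetry among the observations that pass; see Esfandiari et al. [9, Section 3.2]. Our part is to recognize the tests of [3] as instances of these games. No result from the cited papers is assumed below.

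**Our contribution.** We give:

1. A proof of the two-item theorem of [3], and of its noisy version, from the probability of a single event;
2. A proof of the $n$-item theorem that produces its formulas term by term, without densities, binomial coefficients, induction or generating functions;
3. An extension of all three theorems to distributions with atoms or tied distances.

Theorem numbers and comparisons refer to the June 2025 arXiv version of [3], which contains the only earlier proofs of these theorems that we have seen.

## 2 Setup

**Stimulus space and similarity functions.** Let $(M,d)$ be a separable metric space with a Borel probability measure $\nu$, and let $B_\varepsilon(p)$ be the closed ball of radius $\varepsilon$ about $p$. We work with the model of [3].

**Definition 1.** For a resolution $\varepsilon>0$ and a noise level $\Delta\ge0$, set
$$
g_{\varepsilon;\Delta}(x,p)=\begin{cases}1,& d(x,p)\le\varepsilon,\\ \Delta,& d(x,p)>\varepsilon.\end{cases}
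$$
We call $x$ *near* in the first case and *far* in the second.

**Measures of identification and generalization accuracy.** A trial consists of independent items $x_1,\dots,x_n\sim\nu$, a probe $p$, and a correct index $X$.

- In the *similarity test*, $p\sim\nu$ is independent of the items, and $X$ is the index of the item closest to $p$. Ties are broken uniformly at random.
- In the *identification test*, $X$ is uniform on $\{1,\dots,n\}$ and independent of the items, and $p=x_X$.

The model's answer $Y$ follows Luce's choice rule [10] with $g=g_{\varepsilon;\Delta}$:
$$
\mathbb P(Y=i\mid x_1,\dots,x_n,p,X)=\frac{g(x_i,p)}{\sum_{k=1}^n g(x_k,p)}. \tag{1}
$$
As in [3], the answer is uniform when the denominator vanishes. We write $p_S^n$ and $p_I^n$ for $\mathbb P(Y=X)$ in the two tests, and omit the superscript when $n=2$. In both tests the probe has law $\nu$.

## 3 Theoretical results

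Put $b_p(\varepsilon)=\nu(B_\varepsilon(p))$. Angle brackets and $\operatorname{Var}$ denote mean and variance over $p\sim\nu$.

In [3], the following theorems assume that every function $b_p$ is absolutely continuous on closed subintervals of $[0,\infty)$. We drop this assumption. Appendix A.1 checks that our treatment of ties recovers the original statements when it holds.

**Theorem 1 (2-item tests).** *On any separable metric probability space, the similarity function $g_{\varepsilon;0}$ has accuracies*
$$
p_S=\frac12+\langle b(\varepsilon)\rangle-\langle b(\varepsilon)\rangle^2-\operatorname{Var}(b(\varepsilon)),
\qquad
p_I=1-\frac12\langle b(\varepsilon)\rangle .
$$

*Proof.* See Appendix A.2.

The proof explains why the two tests favor different resolutions. The model beats chance only when the ball about the probe contains exactly one item. In identification, one item is already at the center, so a smaller ball is always at least as good. In the similarity test both items are random, and a ball of mass $1/2$ is the most likely to separate them.

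**The effect of noise.** Noise changes only the probability of success once the items are separated.

**Theorem 2 (Noise).** *On any separable metric probability space and for any $\Delta\ge0$, the similarity function $g_{\varepsilon;\Delta}$ has two-item accuracies*
$$
p_S=\frac12+\frac{1-\Delta}{1+\Delta}\bigl(\langle b(\varepsilon)\rangle-\langle b(\varepsilon)^2\rangle\bigr),
\qquad
p_I=\frac{2-(1-\Delta)\langle b(\varepsilon)\rangle}{2+2\Delta}.
$$

*Proof.* See Appendix A.3.

**Processing of multiple stimuli.** Without noise, the model chooses uniformly among the near items whenever there are any. The items already come in random order, so it could just as well choose the first near one.

**Theorem 3 ($n$-item tests).** *On any separable metric probability space and for any $n\ge1$, the similarity function $g_{\varepsilon;0}$ has accuracies*
$$
p_S^n=\mathbb E_{p\sim\nu}\left[\frac1n+\sum_{k=1}^{n-1}\frac{(1-b_p(\varepsilon))^{n-k}-(1-b_p(\varepsilon))^n}{k}\right], \tag{2}
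$$
$$
p_I^n=\mathbb E_{p\sim\nu}\left[\frac{1-(1-b_p(\varepsilon))^n}{n\,b_p(\varepsilon)}\right]. \tag{3}
$$
*The quotient in (3) is read as $1$ when $b_p(\varepsilon)=0$.*

*Proof.* See Appendix A.4.

Each term of (2) has a direct meaning. The term $1/n$ is the probability that a left-to-right scan correctly returns the first position. The $k$-th summand is the probability that it correctly returns the $k$-th position from the end.

## 4 Discussion

The proofs show why the tradeoff is universal. They use the metric only to know that a near item is closer than a far one, and that the probe is near itself. All other comparisons are settled by symmetry, so the geometry enters only through the mass of one ball. In particular, the formulas also hold on finite stimulus spaces, which the continuity assumption of [3] excludes once there are two points.

**Limitations.** The formulas are due to Nurisso et al.; only their derivation and the weaker hypothesis are offered as new. We treat the two-valued similarity function and do not revisit the separate calculation in [3] for linear decay on a circle. When ties have positive probability, our extension requires that exactly one index be scored as correct.

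**Future work.** The shuffling step in Lemma 1 needs only that the items be exchangeable. It could therefore be applied to tests that sample items without replacement.

## A Appendix

### A.1 Technical details

Separability makes $d$ measurable for the product $\sigma$-algebra, so Fubini's theorem lets us condition on the probe and average afterwards. Given $p$, write
$$
b=b_p(\varepsilon),\qquad q=1-b.
$$
In the similarity test, the items are then independently far with probability $q$. In the identification test, $X$ is independent of $p$. Given both, $x_X$ is near and the other items are independently far with probability $q$.

To break ties in the similarity test, give each item an independent uniform label in $[0,1]$. Among equidistant items, the one with the smaller label counts as closer. Almost surely, every nonempty set of items then has a unique closest member.

**Agreement with the original statements.** This paragraph is needed only for comparison with [3]. Suppose that every $b_p$ is continuous and that $M$ has at least two points. A sphere of radius $r>0$ about $p$ has mass $b_p(r)-b_p(r^-)=0$. Every point lies on such a sphere about another point, so spheres of radius zero are null too. Hence an independently drawn item almost surely avoids the sphere about the probe through any other item. Ties therefore have probability zero in both tests, and the way they are scored is irrelevant.

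If $M$ is a single point, all items tie and all the formulas reduce to $1/n$. The statements of [3] must then be read with a single correct index, as they are here.

### A.2 Proof of Theorem 1

Call a trial *split* if exactly one of its two items is near. In a split trial, the near item is the correct answer and the model chooses it. In any other trial, the two weights in (1) are equal and the model tosses a fair coin. So in both tests
$$
\mathbb P(Y=X)=\frac12+\frac12\,\mathbb P(\text{split}). \tag{4}
$$

**Similarity test.** Given $p$, a split has probability $2b(1-b)$. Thus
$$
p_S=\tfrac12+\langle b\rangle-\langle b^2\rangle=\tfrac12+\langle b\rangle-\langle b\rangle^2-\operatorname{Var}(b).
$$

**Identification test.** The item $x_X$ is near, so given $p$ a split has probability $1-b$. Thus $p_I=1-\frac12\langle b\rangle$. ∎

### A.3 Proof of Theorem 2

A split trial now succeeds with probability $1/(1+\Delta)$, and every other trial is still a fair coin toss. Equation (4) becomes
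$$
\mathbb P(Y=X)=\frac12+\frac{1-\Delta}{2(1+\Delta)}\,\mathbb P(\text{split}).
$$
Substituting the split probabilities $2(\langle b\rangle-\langle b^2\rangle)$ and $1-\langle b\rangle$ gives the two formulas. ∎

### A.4 Proof of Theorem 3

Let $F$ be the index of the first near item, with $F=1$ if no item is near.

**Lemma 1.** *In both noise-free tests, $\mathbb P(Y=X)=\mathbb P(F=X)$.*

*Proof.* Shuffle the items by an independent uniform permutation. Select the first near item of the shuffled list, or its first item if none is near. Given the trial, this selection is uniform among the near items, or among all items if none is near. It therefore implements rule (1). Shuffling does not change the joint law of the list, the probe and the position of the correct item, so omitting the shuffle does not change the probability of success. ∎

It remains to compute $\mathbb P(F=X=j\mid p)$ for each position $j$.

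**Similarity test.** If $X=1$, then either $x_1$ is near or no item is, and in both cases $F=1$. Position $1$ therefore contributes $\mathbb P(X=1\mid p)=1/n$.

For $j\ge2$, let $k=n-j+1$. The event $F=X=j$ occurs exactly when both of the following hold:

- **a.** The first $n-k$ items are all far.
- **b.** At least one of the last $k$ items is near, and $x_j$ is the closest of these $k$.

Event **a** has probability $q^{n-k}$. Event **b** has probability $(1-q^k)/k$: the last $k$ items include a near one with probability $1-q^k$, and on this symmetric event each of them is equally likely to be the closest. Events **a** and **b** involve disjoint sets of items, so they are independent given $p$. Summing over positions,
$$
\mathbb P(F=X\mid p)=\frac1n+\sum_{k=1}^{n-1}\frac{q^{n-k}-q^n}{k}.
$$
Averaging over $p$ and applying Lemma 1 gives (2).

**Identification test.** Given $p$ and $X=j$, the item $x_j$ is near. So $F=j$ exactly when the $j-1$ earlier items are far, and
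$$
\mathbb P(F=X\mid p)=\frac1n\sum_{j=1}^n q^{j-1}=\frac{1-q^n}{nb},
$$
with value $1$ when $b=0$. Averaging over $p$ and applying Lemma 1 gives (3). ∎
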